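# Near-Optimal Partial Labelings of Planar Ising Models: An Approximation Scheme for Planar Odd Cycle Transversal

Claude

*Autonomous unpublished manuscript*

## Abstract

A frustrated Ising model has no state that satisfies all of its couplings, but it always has a partial labeling that does. We give a deterministic polynomial-time approximation scheme for the cheapest partial labeling of a planar model, in which every node has arbitrary costs for its two labels and for remaining unlabeled. The scheme runs in time $n^{O(1/\varepsilon)}$, and its error is at most $\varepsilon$ times the penalty that an optimal solution pays for its unlabeled nodes. In particular, minimum-weight odd cycle transversal in planar graphs can be approximated within $1+\varepsilon$; the best earlier ratio known to us is 2.4. The scheme also covers binary models with unrestricted biases and signed all-or-nothing interactions of any order, provided that the factor graph is planar. It extends to graphs in which each biconnected component, after removal of a bounded set of given nodes, is either unfrustrated or embedded in an orientable surface of bounded genus.

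## 1. Introduction

Two classical methods find ground states of binary models exactly. Graph cuts (Greig et al., 1989) allow arbitrary biases but no frustration. Perfect matching allows arbitrary frustration but needs a planar graph. Schraudolph and Kamenetsky (2008) built an inference framework on the second method, in which only the nodes of one face may be biased. Some such restriction is necessary, because planar models with bias everywhere are NP-hard (Barahona, 1982).

Their paper closes by asking for approximate inference beyond these limits, for partial labelings, and for hybrids of the two methods. We combine planarity with graph cuts to obtain an approximation scheme for a model in which any node may be biased and any node may decline to take a label.

### 1.1 Partial Labelings

**Definition 1** *Let $G(\mathcal V,\mathcal E)$ be a graph with a sign $s_{uv}\in\{+1,-1\}$ on each edge. A* partial labeling *is a vector $x\in\{+1,-1,*\}^{\mathcal V}$ such that $x_ux_v=s_{uv}$ on every edge neither of whose ends has the value $*$. Given rational costs $c_v(+1),c_v(-1),c_v(*)$, define*

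$$E(x):=\sum_v c_v(x_v),\qquad w_v:=\max\Big\{0,\;c_v(*)-\min_{\xi=\pm1}c_v(\xi)\Big\},\qquad W(x):=\sum_{v:\,x_v=*}w_v. \tag{1}$$

We call $E$ the *energy*, $w_v$ the *penalty* of $v$, and nodes with $x_v=*$ *unlabeled*. A graph is *unfrustrated* if the signs on every cycle multiply to $+1$. Costs may be negative, and a forbidden value is modeled by a sufficiently large cost. We write $n:=|\mathcal V|+|\mathcal E|$. Running times omit a polynomial factor in the bit length of the input.

**Theorem 2** *There is a deterministic algorithm which, given a planar signed graph with costs and $0<\varepsilon\le1$, computes in time $n^{O(1/\varepsilon)}$ a partial labeling $\hat x$ such that*

$$E(\hat x)\le E(x)+\varepsilon\,W(x)\qquad\text{for every partial labeling }x. \tag{2}$$

The error is charged only to unlabeled nodes, however strong the biases are. For nonnegative costs $W\le E$, so (2) gives a $(1+\varepsilon)$-approximation. Our partial labelings minimize a cost; unlike those of roof duality (Kolmogorov and Rother, 2007), they are not claimed to extend to a ground state.

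An *odd cycle transversal* is a set of nodes whose removal leaves a bipartite graph.

**Corollary 3** *In a planar graph with nonnegative node weights, an odd cycle transversal of weight at most $1+\varepsilon$ times the minimum can be found in time $n^{O(1/\varepsilon)}$.*

**Proof** Make all signs negative, let both labels cost zero, and let $c_v(*)$ be the weight of $v$. ∎

**Corollary 4** *Consider an energy $B(y)+P(y)$ on binary variables. Here $B$ is a sum of arbitrary single-variable terms, and $P$ is a sum of factors, each charging a nonnegative weight unless a given set of literals are all equal. If the incidence graph of variables and factors is planar, then in time $n^{O(1/\varepsilon)}$ one can find a state of energy at most $\min_y\,[B(y)+(1+\varepsilon)P(y)]$.*

**Proof** Use the incidence graph, with signs given by the literals. Forbid $*$ at the variables. Give each factor zero cost for both labels and its weight as the cost of $*$. ∎

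Factors on two literals give planar Ising models with bias on every node. Larger factors are signed versions of the binary $P^n$ Potts potentials of Kohli et al. (2007).

### 1.2 Earlier Work

Making a planar graph bipartite by deleting edges is a matching problem (Hadlock, 1975). Doing so by deleting nodes is NP-hard even without weights (Choi et al., 1989). Goemans and Williamson (1998) gave constant-factor approximations for the node problem, and Berman and Yaroslavtsev (2012) obtained the ratio 2.4. We know of no better ratio.

Schemes based on the layering of Baker (1994), such as that of Bansal et al. (2009) for planar Ising models, have an error proportional to the *total* weight. This can exceed $W(x)$ by any factor. For edge deletion, Alev and Lau (2017) obtain a constant ratio on graphs excluding a fixed minor. General three-label energies on planar graphs admit no constant ratio unless P = NP (Li et al., 2016), so the special role of $*$ is essential.

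The closest work in method is the embedding of planar metrics into graphs of small treewidth (Cohen-Addad et al., 2023). Le (2026) achieves treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$, and derives approximation schemes for network design. Our dynamic program has the same width. Such embeddings control distances between pairs of vertices, which suits costs paid by edges. A node of high degree, however, pays once for all conflicts among its neighbors, and we do not see how to bound this by pairwise distortion. We therefore construct a separator for node costs directly.

Several ingredients are borrowed:

- Routing interactions through a few portals follows Arora (1998).
- The choice of radii in Section 3.2 follows Mettu and Plaxton (2003).
- Separators built from shortest paths to sites appear in Marx and Pilipczuk (2015).
- Lemma 7 adapts an argument of Alon et al. (1994).
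- The passage from lengths to loads in Section 5.3 follows Räcke (2008).

The idea of the proof is to give each node a length, which may be thought of as its probability of being unlabeled. We separate the graph by a cycle made of $O(k)$ shortest paths, and surround the cycle with a collar that holds an $O(1/k)$ fraction of the expected penalty. The collar communicates with the two sides through only $O(k)$ variables. It is so cheap that a constant-factor approximation by graph cuts suffices inside it. With $k=O(\varepsilon^{-1}\log n)$ we can recurse, and enumerate these variables in polynomial time.

Section 2 sets up the recursion and the graph cut step. Section 3 finds the cycle, and Section 4 splits the graph along it. Section 5 proves Theorem 2, Section 6 extends it to some nonplanar graphs, and Section 7 discusses what remains open.

## 2. Subproblems and Graph Cuts

### 2.1 Nodes, Spins, and Pins

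A node with $w_v=0$ can be left unlabeled at no loss. We remove such nodes and assume $w_v>0$ throughout.

Subdivide each edge $uv$ by a new vertex $j$, called a *spin*. Give $uj$ the sign $+1$ and $jv$ the sign $s_{uv}$. A spin must take one of the values $\pm1$, both at zero cost. The original vertices are still called *nodes*. The partial labelings of $G$ are exactly the restrictions of those of the subdivided graph.

**Definition 5** *A* subproblem *is a simple planar signed graph, bipartite between nodes and spins, with node costs, a* length *$p_b>0$ for each node $b$, and a set $T$ of* pinned *vertices. The* area *of a node is $a_b:=w_bp_b$. The area $A$ of the subproblem is the total area of its unpinned nodes.*

For each assignment to $T$ we compute an extension to a partial labeling, or report failure. The cost of an extension counts only unpinned nodes. The length of a path is the sum of the lengths of its nodes, and $d(i,j)$ is the resulting distance between spins.

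### 2.2 A Constant-Factor Solver

We use the following result of Goemans and Williamson (1998): in a planar graph with nonnegative node weights, an odd cycle transversal of at most three times the minimum weight can be found in polynomial time.

**Lemma 6** *(a) On an unfrustrated graph, a partial labeling of minimum energy can be found by one graph cut.*

*(b) Suppose that the unpinned vertices of a signed graph on nodes and spins induce a planar graph. Given an assignment to the pinned vertices that has an extension, one can find in polynomial time an extension of cost at most $E(x)+3W(x)$ for every extension $x$. Here $E$ and $W$ count unpinned nodes only.*

**Proof** (a) Swap the two labels at suitable vertices so that all signs become positive. Encode $-1$, $*$ and $+1$ by the bit pairs $(l,h)=(0,0)$, $(0,1)$ and $(1,1)$. Any three costs are an affine function of $(l,h)$. The constraints are $l_v\le h_v$ at each vertex, and $l_u\le h_v$ and $l_v\le h_u$ on each edge. A linear function of bits subject to such implications is minimized by a graph cut.

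(b) Pinned vertices only forbid values at their neighbors, so consider the graph of unpinned vertices. Subdivide its positive edges, and give spins and subdivision vertices a prohibitive weight. Frustrated cycles now correspond to odd cycles, so the result above yields a node set $R$ meeting all frustrated cycles.

The unlabeled nodes of any extension $x$ also form such a set. Hence the total penalty of $R$ is at most $3W(x)$. Leave $R$ unlabeled and apply (a) to the rest. One candidate is $x$ with $R$ unlabeled, which costs at most $E(x)+3W(x)$. ∎

## 3. Finding a Cycle of Rays

### 3.1 Cycles that Mostly Follow a Forest

**Lemma 7** *Let a simple plane triangulation have nonnegative vertex weights and a spanning forest $F$ with $M$ trees. In polynomial time one can find a cycle with at most $L:=\lceil4\sqrt M\rceil+25$ edges outside $F$, such that at most two thirds of the weight lies strictly on either side.*

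**Proof** In this proof only, edges of $F$ have length zero and other edges have length one. We maintain a cycle $C$ of length $m\le L$ with at most two thirds of the weight strictly outside it. Initially $C$ is the outer triangle.

Suppose more than two thirds lies strictly inside. We show that some path through the interior divides $C$ into two cycles of length at most $L$. The heavier of their two closed disks holds more than a third of the weight, so its boundary can replace $C$. It encloses fewer faces, so the process terminates.

If $m\le L-2$, take an inner triangle on an edge of $C$. It supplies either a chord or a two-edge path through an interior vertex, and either will do.

If two vertices of $C$ are closer within the closed disk than along $C$, then some path through the interior is shorter than both arcs between its ends. This path will do.

Suppose neither case applies. Fix a vertex of $C$, and let the *level* of a vertex be its distance from it within the disk. For $1\le i\le m/4$, the vertices of level $i$ on $C$ form two arcs at distance $2i$. Levels of adjacent vertices differ by at most one, so level $i$ separates the lower part of $C$ from the higher part. Since the disk is triangulated, a path within level $i$ joins the two arcs.

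Each component of the restriction of $F$ to the disk lies in a single level. Level $i$ must therefore contain more than $2i$ such components, giving more than $\lfloor m/4\rfloor^2$ in all. But each component is either a whole tree of $F$ or contains one of the $m$ forest paths into which $C$ decomposes. Thus $\lfloor m/4\rfloor^2<M+m$, which is false for $m\ge L-1$. ∎

### 3.2 Sites and Rays

Fix an integer $k$ and a subproblem with $A>0$, and put $\tau:=A/k^2$. The *mass* of an unpinned node is its area. The mass of a pinned node is $\tau$. The mass of a set of spins is the total mass of the nodes adjacent to it.

**Definition 8** *A* ray *is a shortest path from a spin $i$ to a spin $y$, possibly with $y=i$, such that the open ball $\{j:d(i,j)<d(i,y)\}$ has mass less than $\tau$. The spin $y$ is the* anchor *of the ray.*

**Lemma 9** *There is an absolute constant $\kappa\ge1$ with the following property. Let a connected subproblem have at least three vertices, $A>0$ and $|T|\le k^2$, and let its vertices carry nonnegative weights. In polynomial time one can extend its graph to a plane triangulation and find a cycle $C$ in it such that:*

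1. *At most two thirds of the weight lies strictly on either side of $C$.*
2. *The vertices of $C$ are partitioned into rays, each a subpath of $C$, and a set $J$ of further nodes.*
3. *The number of rays plus $|J|$ is at most $\kappa k$.*

**Proof** For each spin $i$, let $r(i)$ be the least radius at which the closed ball around $i$ has mass at least $\tau$. The open ball of that radius has mass less than $\tau$. The *site* of $i$ consists of the closed ball and all nodes adjacent to it.

Choose a maximal family of disjoint sites. The total mass is at most $2k^2\tau$, so the family has $M\le2k^2$ members. Let $g(i)$ be the distance from $i$ to the nearest spin adjacent to a node of a chosen site. By maximality, the site of $i$ shares a node with a chosen site. Hence

$$g(i)\le r(i). \tag{3}$$

Build a spanning forest with one tree per chosen site:

- Inside a site, take a shortest-path tree rooted at its center.
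- Attach each remaining spin with $g=0$ to an adjacent site node.
- Attach all other vertices along shortest paths toward the spins with $g=0$.

Consider a path in this forest that runs toward the root and has spins at both ends. If it lies outside the sites, it is a shortest path from its first spin $i$ and has length at most $g(i)$. By (3) it is a ray. If it lies in the site with center $i_0$, reverse it, and call its first and last spins $i$ and $y$. The open ball of radius $d(i,y)$ around $i$ lies in the open ball of radius $r(i_0)$ around $i_0$, so the reversed path is a ray.

Consequently every forest path running toward the root consists of at most two rays and a bounded number of further nodes. Triangulate the graph and apply Lemma 7. The resulting cycle consists of $O(k)$ forest paths, each of which splits into at most two paths running toward the root. ∎

## 4. Splitting Along the Cycle

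Let $C$, its rays, and $J$ be as in Lemma 9, and let $Y$ be the set of anchors. The edges added in the triangulation serve only to define the two sides of $C$. Adjacency and distance always refer to the subproblem itself.

### 4.1 The Collar

For a spin $u$ on a ray, other than the anchor, let $D(u)>0$ be its distance to the anchor. For every spin $j$ define

$$\phi(j):=\min_u\frac{d(j,u)}{D(u)}, \tag{4}$$

with $\phi=\infty$ if there is no such $u$. For a threshold $\theta\in[\tfrac12,1]$, to be chosen below, put

$$U_0:=\{j:\phi(j)<\theta\},\qquad U:=U_0\cup Y.$$

All spins of $C$ belong to $U$. Let $Q$ be the set of nodes outside $J$ that have a neighbor in $U_0$. It includes every node on a ray.

Suppose $\phi(j)<1$, with the minimum attained at $u$ on the ray from $i$ to $y$. Then $d(i,j)<d(i,u)+D(u)=d(i,y)$, so $j$ lies in the open ball of Definition 8. Hence for every $\theta$, the set $Q$ lies within one fixed set $Q^*$ of unpinned nodes, with

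$$\sum_{b\in Q^*}a_b\le\kappa k\tau=\kappa A/k. \tag{5}$$

A node of $Q\cup J$ is *enclosed* if all its neighbors lie in $U$. The nodes of $Q$ that are not enclosed are called *split*.

### 4.2 Anchor Paths

Let $H$ be the graph consisting of:

- the spins of $U$;
- the enclosed nodes, with all their edges;
- the split nodes on $C$, each with only its two edges on $C$.

Every ray lies in $H$. Let $j\in U_0$, and let $u$ attain the minimum in (4). Every neighbor of a node on a shortest path from $u$ to $j$ is within distance $d(u,j)$ of $u$. All those nodes are therefore enclosed, and the path lies in $H$. Continuing from $u$ along its ray gives

$$\text{a path in }H\text{ from }j\text{ to }Y\text{ of length at most }2D(u). \tag{6}$$

Take a shortest-path forest of $H$ rooted at $Y$. Give each split node $b$ a neighbor in $U$, called its *foot*. If $b$ lies on $C$, the foot is the next spin on its ray toward the anchor. Otherwise the foot is a neighbor minimizing $\phi$.

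The *anchor path* of $b$ consists of the edge to its foot and the forest path from there to a root $z_b\in Y$. Let $s_b$ be the product of the signs on the anchor path, and let $\delta_b$ be the length of its forest part. Put $\delta_b:=0$ for enclosed nodes.

### 4.3 The Three Parts

We pin $Y\cup J$ and divide the subproblem into a *left part*, a *right part*, and a *collar*.

The collar has the vertices $U\cup Q\cup J$ and all edges between $Q\cup J$ and $U$. Its nodes keep their costs.

Each side receives the spins outside $U$ and the nodes outside $Q\cup J$ that lie on that side of $C$, together with their edges. Both sides also receive $Y$ and the nodes of $J$ that are not enclosed.

A split node $b$ gets one additional copy in each side on which it has neighbors outside $U$. That copy takes over the edges to those neighbors. It has cost zero for both labels and cost $w_b$ for $*$. Finally, every copy of $b$, including the one in the collar, is joined to $z_b$ by an edge of sign $s_b$.

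Every original edge now appears in some part, and the parts share only pinned vertices.

**Lemma 10** *(a) The left and right parts are simple and planar. The unpinned vertices of the collar induce a planar graph.*

*(b) Partial labelings of the three parts that agree on the pinned vertices can be merged into a partial labeling of the subproblem, at no greater total cost.*

*(c) In polynomial time one can choose $\theta$ so that*

$$\sum_{b\in Q}w_b\,(p_b+\delta_b)\le5\kappa A/k. \tag{7}$$

**Proof** (a) The new edges of the collar end at pinned spins, so its unpinned vertices induce a subgraph of the original graph.

For the sides, modify the plane drawing as follows. Replace each split node on $C$ by a middle vertex with its two edges on $C$, and by its left and right copies drawn beside it. Join each copy to the foot, alongside the corresponding edge of $C$. At each split node off $C$, keep only the edge to its foot and the edges to spins outside $U$. At each node of $J$ that is not enclosed, delete the edges to $U$.

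The drawing is still plane. It contains $H$, with middle vertices representing the split nodes on $C$, and $H$ uses none of the copies. Contract each tree of the forest of Section 4.2 to its root. The edge from a copy to its foot becomes an edge to $z_b$, and both sides are subgraphs of the resulting planar graph. Each copy has just one edge to $Y$, so the sides are simple.

(b) If some copy of a split node $b$ is unlabeled, leave $b$ unlabeled. Either the collar copy has already paid $c_b(*)$, or another copy has paid $w_b$, which covers the increase. Otherwise every copy has the label $s_bx_{z_b}$. Giving $b$ that label satisfies all its edges.

(c) Draw $\theta$ uniformly from $[\tfrac12,1]$. We show that each $b\in Q^*$ satisfies $\mathbb E[\delta_b]\le4p_b$, where $\delta_b$ counts as zero unless $b$ is split.

Suppose first that $b$ is a split node on $C$, with foot $u$. If $u$ is an anchor, then $\delta_b=0$. Otherwise every neighbor of $b$ has $\phi\le p_b/D(u)$. Some neighbor has $\phi\ge\tfrac12$, so $\delta_b\le D(u)\le2p_b$.

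Now suppose that $b$ is off $C$. Let $j$ be its neighbor of least $\phi$, and let $u$ attain $\phi(j)$; neither depends on $\theta$. The node can be split only when

$$\phi(j)<\theta\le\phi(j)+p_b/D(u).$$

This has probability at most $2p_b/D(u)$, and in that event $\delta_b\le2D(u)$ by (6). Thus $\mathbb E[\delta_b]\le4p_b$.

By (5), inequality (7) holds in expectation. The construction changes only when $\theta$ passes a value of $\phi$, so we can try all possibilities. ∎

## 5. The Approximation Scheme

### 5.1 The Recursion

For now, suppose that arbitrary positive lengths $p_v$ are given on the original nodes. Every node $b$ that arises in the recursion has an *origin* $o(b)\in\mathcal V$ and a *witness set* $\Lambda_b\subseteq\mathcal V$. Its length is $p_b:=\sum_{v\in\Lambda_b}p_v$.

Initially $o(v)=v$ and $\Lambda_v=\{v\}$. When $b$ is split, all its copies keep its origin. Their witness set is the union of $\Lambda_b$ and the witness sets of all nodes on its anchor path. Their length is therefore at most $p_b+\delta_b$.

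---

**Algorithm 1** Solve a Subproblem at Depth $t$

1. Treat each connected component separately.
2. If the component has no unpinned spin, no unpinned node, or fewer than three vertices, solve it exactly and return.
3. Give unit weight to the unpinned spins if $t$ is even, and to the pinned vertices if $t$ is odd. Apply Lemmas 9 and 10.
4. Solve the left and right parts recursively at depth $t+1$.
5. For each assignment to $T\cup Y\cup J$, solve the collar by Lemma 6(b). Merge the result with the corresponding solutions for the two sides.
6. For each assignment to $T$, return the cheapest result.

---

Step 2 is easy: either the unpinned vertices are pairwise nonadjacent, or there are at most two of them. The first call has depth zero and no pinned vertices.

A node is *retired* when it becomes pinned, when it is an unpinned node of a collar, or when it is unpinned in Step 2. Let $\mu_b:=4$ in the second case and $\mu_b:=1$ otherwise. The *load* of an original node $v$ is

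$$L_v:=\sum_{b\text{ retired}:\ v\in\Lambda_b}\mu_bw_b. \tag{8}$$

### 5.2 Bounding the Error by Loads

**Theorem 11** *Let $G$ be planar, let $0<\eta\le1$, and let positive lengths be given. For a suitable $k$, Algorithm 1 runs in time $n^{O(1/\eta)}$, and its output $\hat x$ and loads satisfy*

$$\sum_vL_vp_v\le(1+\eta)\sum_vw_vp_v \tag{9}$$

*and, for every partial labeling $x$,*

$$E(\hat x)\le E(x)-W(x)+\sum_{v:\,x_v=*}L_v. \tag{10}$$

**Proof** Put $h:=2\lfloor\log_{3/2}n\rfloor+2$ and $k:=\lceil60\kappa h/\eta\rceil$.

*Running time.* Each step adds at most $\kappa k$ pinned vertices to a side. At odd depth, a side keeps at most two thirds of the earlier ones. By induction, $|T|\le5\kappa k$ at even depth and $|T|\le6\kappa k$ at odd depth. In particular $|T|\le k^2$, as Lemma 9 requires.

The number of unpinned spins shrinks by a factor of $2/3$ every two levels, so the depth is at most $h$. Subproblems at the same depth have disjoint sets of unpinned spins, so at most $n$ of them reach Step 3. Each has at most $n$ vertices, and Step 5 enumerates $3^{O(k)}=n^{O(1/\eta)}$ assignments.

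*Proof of (9).* The left side equals $\sum\mu_ba_b$, taken over all retired nodes. Consider one split of a subproblem of area $A$. An unpinned node outside $Q$ is either retired with $\mu_b=1$ or passed unchanged to one side. A node of $Q$ yields a collar node, counted four times, and at most two further copies.

By (7), the areas of the two sides and the contributions of the newly retired nodes therefore sum to at most $(1+30\kappa/k)A$. Over $h$ levels, the total factor is at most $e^{\eta/2}\le1+\eta$.

*Proof of (10).* Fix $x$ and extend it to the spins. Let $N_b$ be the number of nodes in $\Lambda_b$ that $x$ leaves unlabeled. Define the *canonical* value of a node $b$ to be $x_{o(b)}$ if $N_b=0$, and $*$ otherwise. Spins keep their values.

These values form a partial labeling of every subproblem and every collar. This holds initially. For an inherited edge it persists because witness sets only grow. Now consider a new edge from a copy of $b$ to $z_b$. If that copy is labeled, then so were $b$ and all nodes on its anchor path. Every edge of that path was then satisfied, so the new edge, of sign $s_b$, is satisfied too.

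Put $\beta_b:=c_b(x_{o(b)})-w_b\,[x_{o(b)}=*]$. Since $\beta_b\ge\min_{\xi=\pm1}c_b(\xi)$, the canonical value of $b$ costs at most $\beta_b+w_bN_b$.

We claim that, for the canonical assignment to its pinned vertices, each call returns a cost of at most

$$\sum_b(\beta_b+\mu_bw_bN_b), \tag{11}$$

where $b$ ranges over the nodes retired in that call or below it. This is clear in Step 2. Otherwise, Step 5 tries the canonical values on $Y\cup J$. The sides obey (11) by induction. The collar obeys it by Lemma 6(b), which accounts for $\mu_b=4$. Merging adds no cost, by Lemma 10(b). This proves the claim.

Exactly one retired copy of each original node carries its original costs, and all other copies have $\beta_b=0$. Hence $\sum_b\beta_b=E(x)-W(x)$. By (8), the remaining terms of (11) sum to $\sum_{v:\,x_v=*}L_v$. ∎

### 5.3 Choosing the Lengths

Inequality (9) bounds one weighted average of the ratios $L_v/w_v$. The multiplicative weights method (Arora et al., 2012) turns this into a bound on every ratio, averaged over several runs.

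**Proof of Theorem 2** Let $\eta:=\varepsilon/10$, $\nu:=|\mathcal V|$ and $K:=(1+\eta)^2\nu/\eta$. We may assume $\nu\ge2$. Start with $\omega_v:=1$ for all $v$, and repeat the following $R:=\lceil K\ln\nu/\eta^2\rceil$ times:

1. Set $q_v:=\omega_v/\sum_u\omega_u$ and $p_v:=(q_v+\eta/\nu)/w_v$.
2. Run Algorithm 1 with these lengths, and put $\gamma_v:=L_v/w_v$.
3. Multiply each $\omega_v$ by $1+\eta\gamma_v/K$.

Return the best labeling found.

The initial area in each round is $1+\eta$. So (9) gives $\sum_v(q_v+\eta/\nu)\gamma_v\le(1+\eta)^2$. It follows that $\sum_vq_v\gamma_v\le(1+\eta)^2$ and that $0\le\gamma_v\le K$.

Let $\bar\gamma_v$ be the average of $\gamma_v$ over all rounds. Using $1+\eta z\ge(1+\eta)^z$ for $0\le z\le1$, we have at the end

$$(1+\eta)^{R\bar\gamma_v/K}\le\omega_v\le\sum_u\omega_u\le\nu\exp\!\big(\eta R(1+\eta)^2/K\big).$$

Take logarithms and use $\ln(1+\eta)\ge\eta/(1+\eta)$. This gives

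$$\bar\gamma_v\le(1+\eta)\big(\eta+(1+\eta)^2\big)\le1+\varepsilon.$$

For any partial labeling $x$, some round therefore has $\sum_{v:\,x_v=*}L_v\le(1+\varepsilon)W(x)$. In that round, (10) gives (2).

The number of rounds is polynomial in $n$ and $1/\varepsilon$, and the weights $\omega_v$ can be kept to polynomially many bits. ∎

## 6. Beyond Planarity

Schraudolph and Kamenetsky (2008) single out two larger families: graphs of low genus, and graphs whose biconnected components are each planar or submodular. The guarantee (2) extends to both.

**Theorem 12** *Suppose that each biconnected component of $G$ is given with a set of at most $a$ nodes whose removal leaves either an unfrustrated graph or a graph with a given embedding of orientable genus at most $g$. Then a partial labeling satisfying (2) can be found deterministically in time $3^a\,n^{O((g+1)^2/\varepsilon)}$.*

**Proof** Fixing the values of some nodes and removing them only forbids labels at their neighbors. This never increases a penalty. We use this fact throughout.

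*Genus.* Let $\eta:=\varepsilon/(g+1)$. Consider a connected graph, cellularly embedded with positive genus, and fix a partial labeling $x$. Add a vertex of penalty zero in each face, joined to all corners of that face. Give each edge $uv$ the length $(w_u+w_v)/2$. Find a shortest nonseparating cycle $\Gamma$ (Erickson and Har-Peled, 2004), and let $\ell>0$ be its length.

In one branch of the algorithm we leave the nodes of $\Gamma$ unlabeled and remove them. This lowers the genus and loses at most $\ell$, which is acceptable if $\ell\le\eta W(x)$.

For the other branches, cut the surface along $\Gamma$. Let $f$ be the distance from the left boundary. A path from the left boundary to the right one can be closed by an arc of $\Gamma$ of length at most $\ell/2$. The resulting walk contains a nonseparating cycle, so the path has length at least $\ell/2$. Thus for $0\le\theta<\ell/2$, every such path meets

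$$X_\theta:=\{v:f(v)-w_v/2\le\theta<f(v)+w_v/2\}.$$

Take the vertices reachable from the left boundary without meeting $X_\theta$, and all triangles incident with them. Modulo two, the boundary of these triangles plus the left boundary consists of edges within $X_\theta$. These edges form a cycle homologous to $\Gamma$. Since $X_\theta$ contains no face vertices, it contains a nonseparating cycle of $G$.

Each node has at most two copies in the cut surface. Averaging over $\theta$ shows that some $X_\theta$ contains at most $4W(x)/\ell$ nodes unlabeled by $x$. If $\ell>\eta W(x)$, this is less than $4/\eta$.

For each of the $O(n)$ distinct sets $X_\theta$, take one nonseparating cycle in it. Branch over its $n^{O(1/\eta)}$ partial labelings with at most $4/\eta$ unlabeled nodes, and remove the cycle. One branch agrees with $x$, and the genus has again decreased.

Recurse on the components. After at most $g$ steps Theorem 2 applies with accuracy $\eta$, for a total error of at most $(g+1)\eta W(x)$.

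*Biconnected components.* Root the tree of biconnected components and work upward. In each component, enumerate the values of its $a$ exceptional nodes and of the articulation node $v$ leading to its parent. Solve the rest by Lemma 6(a) or by the method above.

This gives a cost $\psi(\xi)$ for each value $\xi$ of $v$. A solution that is feasible with $v$ labeled remains feasible with $v$ unlabeled, so we may ensure $\psi(*)\le\min\{\psi(+1),\psi(-1)\}$. Adding $\psi$ to $c_v$ then does not increase $w_v$. Each node's penalty enters the error of only one component, so the errors sum to at most $\varepsilon W(x)$. ∎

## 7. Discussion and Outlook

On a planar graph, neither biases on all nodes nor the option of leaving nodes unlabeled prevents a $(1+\varepsilon)$-approximation. The two exact paradigms play complementary roles in the proof. Planarity confines the loss to a thin collar, and graph cuts handle that collar under any boundary conditions.

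The result is theoretical. The constant in the exponent is large, and we have not implemented the algorithm. We do not know whether a running time of the form $f(\varepsilon)\,n^{O(1)}$ is possible.

Theorem 12 does not cover all graphs excluding a fixed minor. The proof of Lemma 10(a) relies on a split node of the cycle having just two sides, so that a path can pass between its copies. We do not know a substitute for this in general minor-closed classes.

The restriction to two labels enters the planar algorithm only through Lemma 6. With a fixed number of labels and permutations in place of signs, the same decomposition applies. What is missing is a solver for the collar whose error is a constant multiple of the penalty alone.
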